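# EFFICIENCY UNDER PURE DIFFERENTIAL PRIVACY: A CHEEGER BOUND AND GAUSSIANIZATION IN MANY DIMENSIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

Comparing private estimators requires a benchmark that holds for every mechanism. We identify this benchmark for regular parametric models of large dimension $d$ under pure central differential privacy, when privacy noise dominates sampling error. Suppose that the loss and the linearized total variation distance are comparable to a Euclidean norm. Up to a factor tending to one with $d$, the optimal error is then $H/(n\varepsilon)$, where $H$ is the Cheeger constant of the loss ball with perimeter measured in total variation. For total variation loss it is $d/(n\varepsilon)$ in every such model. A single estimator attains the bound throughout the parameter space, through a mechanism whose normalization uses a vanishing share of the budget. The same mechanism gives pure-DP releases that are close to Gaussian in total variation. For Gaussian-design quantile regression and Gaussian location with growing dimension, we obtain sharp constants and standard-normal pivots when $\varepsilon\ll\sqrt{d/n}$.

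## 1 Introduction

For a single quantile, Anonymous (2027) derives the limit laws of two releases under pure differential privacy (DP). When $\varepsilon\sqrt n\to0$, the rank exponential mechanism has error $2L/(n\varepsilon f_\tau)$ and a one-step estimator has error $L/(n\varepsilon f_\tau)$. Here $L$ is standard Laplace and $f_\tau$ is the density at the quantile. A third release has a Gaussian pivot but satisfies only approximate DP. That paper stresses that these are comparisons between particular mechanisms. We study the two questions behind them: what is the efficiency bound for a regular model under pure DP, and can the error be made Gaussian without relaxing the guarantee?

Several parameters create a difficulty that a scalar quantile does not have. The one-step correction works because a single bounded statistic detects the single direction of change. With $d$ parameters, each direction has its own best bounded statistic, and these are generally not the projections of one vector to which noise could be added. The exponential mechanism (McSherry & Talwar, 2007) can use all of them, but it reserves half the budget for its normalizing constant. Its noise shape also takes no account of the loss.

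Earlier work settles rates. When privacy is negligible, the Fisher bound remains attainable (Smith, 2011). When it dominates, the order $d/(n\varepsilon)$ is known for Gaussian and other families, up to constants or logarithms, through hypothesis selection, Tukey depth and robust estimation (Bun et al., 2019; Brown et al., 2021; Hopkins et al., 2023; Asi et al., 2023). Instance-specific and local minimax results also lose such factors (Asi & Duchi, 2020; McMillan et al., 2022). Hardt & Talwar (2010) relate pure DP for linear queries to convex geometry, and Dong et al. (2021) obtain sharp high-dimensional tradeoffs within additive mechanisms. Borgs et al. (2018) extend any mechanism from typical datasets to all datasets at twice the budget; Chen et al. (2026) give an extension based on a dominating reference law. To our knowledge, no attainable efficiency bound has been given for general multiparameter models under pure central DP when privacy dominates.

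Two observations give such a bound. First, privacy makes the logarithm of the output likelihood Lipschitz in the parameter. Whether such a function can concentrate on a given set is an isoperimetric question, and its answer is a Cheeger constant. Second, the data can be made to act on a symmetric noise law through an *odd* exponential tilt. An odd tilt leaves the normalizing constant unchanged to first order, and concentration of measure makes the remainder small in high dimension. Nearly the whole budget is then available for a noise law chosen to suit the loss.

The noise law can also be chosen Gaussian outside a set of exponentially small probability. Gaussianization at the optimal rate is impossible under pure DP in any fixed dimension, but it holds to arbitrary accuracy as the dimension grows.

Section 2 defines the models and the Cheeger constant. Section 3 states the efficiency bound and the mechanism attaining it, and Section 4 treats Gaussianization. Section 5 allows the dimension to grow with the sample size, and Section 6 concludes. Appendix A contains the proofs.

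## 2 Regular models and the Cheeger constant

Let $X_1,\dots,X_n$ be i.i.d. from $P_\theta$, with density $p_\theta$ and $\theta$ in a compact set $\Theta\subset\mathbb R^d$. Two datasets are adjacent if they differ in one record. A mechanism is $\varepsilon$-DP if, on adjacent datasets, the probabilities of every output event are within a factor $e^\varepsilon$. The budget $\varepsilon=\varepsilon_n$ depends on $n$. Error is measured in a norm $N_\theta$ that is continuous in $\theta$.

**Assumption 2.1.** *The densities are defined on an open neighborhood of $\Theta$, where $\theta\mapsto p_\theta\in L^1$ has a Lipschitz derivative $\dot p_\theta$. The map is injective on $\Theta$. Put*
$$\|h\|_\theta=\tfrac12\int|h\cdot\dot p_\theta|.$$
*For each $\theta\in\Theta$ there is a Euclidean norm $|\cdot|$ such that $\|\cdot\|_\theta$ and a positive multiple of $N_\theta$ both lie between $|\cdot|/K$ and $|\cdot|$.*

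The norm $\|\cdot\|_\theta$ is the linearized total variation (TV) distance. It is, up to normalization, the $L^1$-information used for local privacy by Duchi & Ruan (2024). If every directional score has kurtosis at most $K^2$, Hölder's inequality shows that it is within a factor $K$ of half the Fisher norm. Thus $K$ is independent of $d$ for Gaussian location, or for product Bernoulli laws with means away from zero and one, under TV or Fisher-norm loss. It grows with $d$ for an unrestricted multinomial.

Fix $\theta$, and let $\mathcal B$ be the unit ball of $\|\cdot\|_\theta$. For convex bodies $A$ and $\mathcal C$, with $\mathcal C$ symmetric about the origin, define
$$\operatorname{Per}(A)=\lim_{t\downarrow0}\frac{\operatorname{vol}(A+t\mathcal B)-\operatorname{vol}A}{t},\qquad H(\mathcal C)=\inf_{A\subset\mathcal C}\frac{\operatorname{Per}(A)}{\operatorname{vol}A}.$$
The infimum is over symmetric convex bodies. This is an anisotropic Cheeger constant; see Caselles et al. (2008) for the convexity of the extremal sets. Write $H_\theta$ for its value at the unit ball of $N_\theta$.

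The function $H$ decreases under enlargement, and $H(r\mathcal C)=H(\mathcal C)/r$. Also $H(\mathcal B)=d$, because $A+t\mathcal B\supset(1+t)A$ for $A\subset\mathcal B$, with equality at $A=\mathcal B$. Comparing dilates shows that $H_\theta$ is continuous in $\theta$.

## 3 From isoperimetry to the efficiency bound

**Theorem 3.1** (Efficiency under pure privacy)**.** *Suppose Assumption 2.1 holds, $n\varepsilon\to\infty$ and $\varepsilon\sqrt n\to0$. Fix $0<\delta<1$.*

*(a) For every sequence of $\varepsilon$-DP estimators and every interior point $\theta_0$,*
$$\limsup_{n}\ \inf_{n\varepsilon\|\theta-\theta_0\|_{\theta_0}\le4K^2d^2}\ \mathbb P_\theta\Big\{N_{\theta_0}(\widetilde\theta_n-\theta)\le(1-\delta)\frac{H_{\theta_0}}{n\varepsilon}\Big\}\le2e^{-\delta^2d/(4K^2)}.$$

*(b) If $d\ge d_0(K,\delta)$, there are $\varepsilon$-DP estimators with*
$$\liminf_n\ \inf_{\theta\in\Theta}\ \mathbb P_\theta\Big\{N_\theta(\widetilde\theta_n-\theta)\le(1+\delta)\frac{H_\theta}{n\varepsilon}\Big\}\ge1-\delta .$$

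Throughout, $\delta$ is a tolerance, and every privacy guarantee is pure. The threshold $d_0$ depends on the model only through $K$. Taking $N_\theta=\|\cdot\|_\theta$ gives a constant common to all these models: the efficient TV error is $d/(n\varepsilon)$.

Part (a) rests on an inequality valid in every dimension.

**Proposition 3.2.** *Let $\mathcal B$ be the unit ball of a norm $\|\cdot\|$, and let $\log\rho$ be 1-Lipschitz in that norm. For every symmetric convex body $\mathcal C$ and $t>0$,*
$$\int_{\mathcal C}\rho\le\exp\big[-t\{H(\mathcal C+t\mathcal B)-1\}\big]\int_{\mathcal C+t\mathcal B}\rho .$$

For part (b), the desired noise has density roughly proportional to $e^{-\operatorname{dist}(z,A)}$, where $A$ is a rescaled near-minimizer of the Cheeger ratio. We need to release the parameter plus this noise without a vector statistic of the right sensitivity. The next result does this for a general class of noise laws.

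Suppose $|h|/K\le\|h\|\le|h|$, and let $\|\cdot\|_*$ be the dual norm. Let $W$ have density $e^{-V}$, where $V(z)=d\,v(z/d)+\text{const}$. Call $W$ *$(\eta,\Gamma)$-admissible* if:

1. $v$ is even and convex, and $\|\nabla v\|_*\le1-\eta$;
2. $\nabla v$ is $\Gamma$-Lipschitz in $|\cdot|$;
3. $v$ is $\Gamma^{-1}$-strongly convex on a symmetric convex set containing $W/d$ with probability at least $1-e^{-d/\Gamma}$.

The data enter through continuous scores $S_D:\mathbb R^d\to[0,\infty)$, measurable in $D$. For adjacent $D,D'$ and all $h,h'$ we require
$$|S_D(h)-S_{D'}(h)|\le\varepsilon,\qquad S_D(h)+S_D(h')\ge\|h-h'\|.\tag{1}$$
The second condition says that no dataset fits two distant parameters.

**Theorem 3.3** (Release at nearly the full budget)**.** *Given $K$, $\Gamma$ and $0<\eta\le1/8$, there is $c>0$ such that the following holds for all $d\ge d_0(K,\Gamma,\eta)$ and $\varepsilon\le1$. If the scores satisfy (1) and $W$ is $(\eta,\Gamma)$-admissible, Algorithm 1 is $(1+5\eta)\varepsilon$-DP. Whenever $S_D(h)\le c\sqrt d$, its output is within $2\eta$ of $h+W$ in total variation.*

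Both algorithms below use the acceptance weight $w(m)=\eta e^{\eta m}/(1+\eta e^{\eta m})$.

---
**Algorithm 1** Odd-tilt release

**Require:** Scores $S_D$, admissible potential $V$, and $T=c\sqrt d$.

1. For $\|u\|_*\le1-\eta$, set $S_D^*(u)=\sup_h\{u\cdot h-S_D(h)\}$ and $g_D(u)=\{S_D^*(u)-S_D^*(-u)\}/2$.
2. Let $t_D$ be the mean of $\nabla g_D$ over $\{|u|\le1/(2K)\}$, and set $\bar g_D(u)=g_D(u)-u\cdot t_D$.
3. Let $e^{G_D^0}$ be the probability density proportional to $\exp\{-V(z-t_D)+\bar g_D(\nabla V(z-t_D))\}$.
4. Set $L_D(z)=\sup_h\{-V(z-h)-S_D(h)\}$, $R_D=\inf S_D$ and $\chi_D=\{1-\eta\log_+(R_D/2T)\}_+$.
5. Put $G_D=\chi_DG_D^0+(1-\chi_D)L_D$. Release $z$ with subprobability density $w(2T-R_D)e^{G_D(z)}$, and release $\perp$ otherwise.

---

The function $g_D$ is a linearized average of the McShane and Whitney extensions, and $t_D$ is a version of the Steiner point. Although $t_D$ has sensitivity of order $\sqrt d\,\varepsilon$, its first-order effects on the two terms in step 3 cancel. Step 5 is a pure-DP form of propose–test–release (Dwork & Lei, 2009).

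Theorem 3.3 is also an extension theorem. Let a statistic $\Psi$ be $\varepsilon$-Lipschitz in Hamming distance on a finite set $\mathcal H$ of datasets. Then $S_D(h)=\min_{D'\in\mathcal H}\{\varepsilon\operatorname{ham}(D,D')+\|h-\Psi(D')\|\}$ satisfies (1). Hence the release $\Psi(D)+W$ extends to all datasets at budget $(1+5\eta)\varepsilon$, with TV error $2\eta$ on $\mathcal H$. The exact extension of Borgs et al. (2018) costs $2\varepsilon$.

## 4 Gaussianization under pure privacy

Suppose $n\varepsilon(\widetilde\theta_n-\theta)$ has the same limit $W$ along all sequences $\theta=\theta_0+h/(n\varepsilon)$. Inequality (3) below gives $\mathcal L(W+h)\le e^{\|h\|_{\theta_0}}\mathcal L(W)$, which no Gaussian law satisfies. In high dimension this obstruction can be confined to an event of small probability.

**Theorem 4.1** (Gaussian releases)**.** *Under the conditions of Theorem 3.1, let $N_\theta(h)^2=h^\top\Sigma_\theta^{-1}h$. With $\xi\sim N(0,I_d)$, define*
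$$\omega_\theta=\mathbb E\sup_{\|h\|_\theta\le1}h\cdot\Sigma_\theta^{-1/2}\xi .$$
*If $d\ge d_0(K,\delta)$, there are $\varepsilon$-DP estimators with*
$$\limsup_n\ \sup_{\theta\in\Theta}\ \mathrm{TV}\Big(\mathcal L_\theta\{n\varepsilon(\widetilde\theta_n-\theta)\},\ N\big(0,(1+\delta)^2\omega_\theta^2\Sigma_\theta\big)\Big)\le\delta .$$

Every interval, ellipsoid or simultaneous region calibrated from this Gaussian law therefore has asymptotic coverage within $\delta$ of its nominal level.

These releases can also be efficient. Let $\|h\|_\theta^2=h^\top Jh$, with $J$ of bounded condition number, and take ordinary Euclidean loss. For $A$ in the unit ball, $A+t\mathcal B\supset(I+tJ^{-1/2})A$, so $H_\theta\ge\operatorname{tr}J^{-1/2}$. The choice $\Sigma=J^{-1/2}$ has $\omega^2\le\operatorname{tr}J^{-1/2}$, so its Gaussian limit has root mean squared norm at most $(1+\delta)\operatorname{tr}J^{-1/2}$. For the model $N(\theta,\Sigma_0)$ with well-conditioned $\Sigma_0$, the efficient Euclidean error is thus $\sqrt{2\pi}\operatorname{tr}(\Sigma_0^{1/2})/(n\varepsilon)$.

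## 5 Quantile regression with growing dimension

When $d$ grows, the privacy scale $\alpha_n=d/(n\varepsilon)$ dominates the sampling scale $\sqrt{d/n}$ as soon as $n\varepsilon^2/d\to0$. This is much weaker than $\varepsilon\sqrt n\to0$. We treat this range in two models, each with $|\theta|\le1$ in the ordinary Euclidean norm.

- **(Q)** $Y=X\cdot\theta+e$, with $X\sim N(0,I_d)$ independent of $e$. The fixed, unknown distribution function $F$ of $e$ has $F(0)=\tau$. Near zero it has a density that is continuous at zero with value $f_\tau>0$. Set $\lambda=f_\tau\sqrt{2/\pi}$.
- **(G)** $X\sim N(\theta,I_d)$. Set $\lambda=1/\sqrt{2\pi}$.

**Theorem 5.1** (Sharp error and pivots)**.** *Suppose $d\to\infty$, $\alpha_n\to0$, $n\varepsilon^2/d\to0$, and $n\le d^q$ for a fixed integer $q$. Fix $0<\delta<1$.*

*(a) In both models there is an $\varepsilon$-DP release $(\widetilde\theta_n,\widetilde\lambda_n)$ such that, along any sequence of parameters and unit vectors $a_n$,*
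$$\frac{\lambda n\varepsilon}{d}|\widetilde\theta_n-\theta|\to_{\mathbb P}1+\delta,\qquad\frac{\widetilde\lambda_nn\varepsilon}{(1+\delta)\sqrt d}\,a_n\cdot(\widetilde\theta_n-\theta)\rightsquigarrow N(0,1).$$

*(b) In (G), and in (Q) when $e$ has a unimodal density with mode zero, every sequence of $\varepsilon$-DP estimators satisfies*
$$\inf_{|\theta|\le1}\mathbb P_\theta\{\lambda n\varepsilon|\widetilde\theta_n-\theta|\le(1-\delta)d\}\to0 .$$

| Model | Optimal Euclidean error |
|---|---|
| Quantile regression, worst case over error laws with given $f_\tau$ | $\sqrt{\pi/2}\;d/(n\varepsilon f_\tau)$ |
| Linear regression with $N(0,\sigma^2)$ errors | $\pi\sigma\,d/(n\varepsilon)$ |
| Gaussian location | $\sqrt{2\pi}\;d/(n\varepsilon)$ |

Table 1: First-order errors given by Theorem 5.1.

The sampling fluctuation now exceeds the radius $c\sqrt d$ allowed in Theorem 3.3, so we control the normalizer differently. Algorithm 2 makes its logarithm concave in the weighted empirical measure, with a nearly vanishing derivative at typical data. A filter preserves this property on nearby datasets. Stable filters are familiar in private estimation (Brown et al., 2023). Here the stability constant must be close to one, which we achieve with a matrix logarithm.

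For a pilot $\vartheta$, let $\xi_i(\vartheta)=X_i\operatorname{sgn}(Y_i-X_i\cdot\vartheta)$ in (Q), with $\operatorname{sgn}0=-1$, and $\xi_i(\vartheta)=X_i-\vartheta$ in (G). With $\Phi$ the standard normal distribution function, define
$$\psi_b(x)=\sqrt{|b|^2+\eta^2}\,\{\Phi(b\cdot x/\eta)-\tfrac12\},\qquad|b|\le1+\eta .$$
Then $|\psi_b|\le(1+2\eta)/2$, and Gaussian integration by parts gives
$$\mathbb E[\psi_b(\xi)\xi]=b/\sqrt{2\pi},\qquad\xi\sim N(0,I_d).\tag{2}$$

---
**Algorithm 2** Filtered score release

**Require:** $D=(x_i)$ with $|x_i|\le2\sqrt d$, parameters $\varepsilon,\eta$, and $p=3q$.

1. Set $\phi_i=(x_i/2\sqrt d)^{\otimes p}$ and $M_D=\sum_i\phi_i\phi_i^\top$. Let $\mu_D$ place weight $\min\{1,(2-\eta\,\phi_i^\top\log(I+M_D)\phi_i)_+\}$ at each $x_i$.
2. Set $g_D(b)=\varepsilon\int\psi_b\,d\mu_D$ and $V_D(z)=\max_{|b|\le1+\eta}\{b\cdot z-d|b|^2/2-g_D(b)\}$.
3. Set $\Lambda_D=\log\int e^{-V_D}$ and $\bar\Lambda_D=\max_{D'}\{\Lambda_{D'}-\eta\varepsilon\operatorname{ham}(D,D')\}$.
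4. Let $m_D$ be $\varepsilon$ times the Hamming distance, capped at $n$, from $D$ to $\{D':\Lambda_{D'}<\bar\Lambda_{D'}\}$.
5. Release $z$ with subprobability density $w(m_D)e^{-V_D(z)-\bar\Lambda_D}$, and release $\perp$ otherwise.

---

Step 3 is the smooth upper bound of Nissim et al. (2007), applied to the normalizer. Appendix A.7 supplies the pilot and the estimate of $\lambda$.

## 6 Concluding remarks

When pure privacy dominates in a regular model of large dimension, total variation replaces Fisher information as the local geometry, and a Cheeger constant converts that geometry into optimal error. Neither the budget spent on normalization nor the non-Gaussian shape of the noise is unavoidable in this setting.

Three questions remain. Our bounds meet only as $d\to\infty$, so they do not give the exact constant in a small fixed dimension. They do not cover the critical regime $n\varepsilon^2\asymp d$, where sampling error also contributes. Finally, both algorithms involve global optimizations, and we make no claim that they run in polynomial time.

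## A Proofs

### A.1 Notation and standard facts

Constants $c,C>0$ may depend on the fixed parameters, but never on $d$. At a fixed $\theta$ we use orthonormal coordinates for $|\cdot|$ and rescale the loss $N$ to lie between $|\cdot|/K$ and $|\cdot|$. The theorems are invariant under this rescaling. If $\mathcal C$ is the unit ball of $N$ and $H=H(\mathcal C)$, then
$$\mathcal B/K\subset\mathcal C\subset K\mathcal B,\qquad d/K\le H\le Kd .$$

We use the following facts.

- **Prékopa–Leindler.** If nonnegative functions satisfy $f_0((x+y)/2)^2\ge f_1(x)f_2(y)$, then $(\int f_0)^2\ge\int f_1\int f_2$. Marginals and convolutions of log-concave functions are log-concave.
- **Brunn–Minkowski.** For convex bodies, $\operatorname{vol}(A+t\mathcal B)$ is a polynomial in $t\ge0$ with concave $d$th root (Schneider, 2014).
- **Concentration.** If a density on a convex set has a $\beta$-strongly convex potential, every $\ell$-Lipschitz $f$ satisfies $\mathbb Ee^{f-\mathbb Ef}\le e^{\ell^2/(2\beta)}$ (Ledoux, 2001).
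- **VC inequality.** For a class of sets $E$ of VC dimension $k$ and a fixed $f\in L^2(P)$, $\mathbb E\sup_E|(P_n-P)(f1_E)|\le C\|f\|_2\sqrt{k/n}$ (van der Vaart & Wellner, 1996, Sections 2.6 and 2.14).

Stages that use disjoint blocks of records, each $\varepsilon$-DP given the earlier outputs, are jointly $\varepsilon$-DP.

### A.2 The isoperimetric inequality

We pass from convex sets to arbitrary functions by a nonlinear power method in the style of Boyd (1974). The iteration preserves log-concavity for the same reason as the one in Fathi et al. (2020).

*Proof of Proposition 3.2.* Fix $p>1$ and $0<r<t/2$. Let $O$ be the interior of $\mathcal C+r\mathcal B$ and $k$ the uniform density on $t\mathcal B$. For bounded $\varphi\ge0$ vanishing outside $O$, put
$$\mathcal M\varphi=(k*\varphi^p)^{1/p},\qquad J(\varphi)=\int\mathcal M\varphi,\qquad\kappa=(r/t)^{d/p}e^{(t-2r)H(\mathcal C+t\mathcal B)}.$$

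*Step 1: even log-concave functions.* For such a $\varphi$, let $\bar\varphi(y)$ be its average over $y+r\mathcal B$. Jensen's inequality gives $\mathcal M\varphi(x)\ge(r/t)^{d/p}\bar\varphi(y)$ whenever $\|x-y\|\le t-2r$. The level sets $A$ of $\bar\varphi$ are symmetric convex subsets of $\mathcal C+2r\mathcal B$. For $0\le s\le t-2r$, the derivative of $\log\operatorname{vol}(A+s\mathcal B)$ is the Cheeger ratio of $A+s\mathcal B$, so it is at least $H(\mathcal C+t\mathcal B)$. Integrating in $s$ and then over levels yields $J(\varphi)\ge\kappa\int\bar\varphi=\kappa\int\varphi$.

*Step 2: iteration.* Let $\varphi_0=1_O$ and
$$\varphi_{j+1}=1_O\,\{k*(\mathcal M\varphi_j)^{1-p}\}^{1/(1-p)}.$$
Inductively, $\mathcal M\varphi_j$ is positive and log-concave on the open set $O+t\mathcal B$. Averages of log-convex functions are log-convex, so $\varphi_{j+1}$ is even, log-concave, and takes values in $(0,1]$ on $O$. Write $J_j=J(\varphi_j)$. Step 1, the symmetry of $k$, and Hölder's inequality give
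$$\frac{J_{j+1}}\kappa\ge\int\varphi_{j+1}=\int_{O+t\mathcal B}(\mathcal M\varphi_{j+1})^p(\mathcal M\varphi_j)^{1-p}\ge J_{j+1}^pJ_j^{1-p}.$$
Hence $\int\varphi_m\le J_m/\kappa\le J_0\,\kappa^{-1-m/(p-1)}$.

*Step 3: arbitrary functions.* Let $\pi=\rho1_{\mathcal C}/\int_{\mathcal C}\rho$. Hölder's inequality gives $k*(\pi\varphi_j^{p-1})\le\mathcal M\pi\,(\mathcal M\varphi_j)^{p-1}$. Dividing and integrating,
$$J(\pi)\ge\int\pi\,(\varphi_j/\varphi_{j+1})^{p-1}.$$
Take logarithms, apply Jensen's inequality, and sum over $j<m$. Each $\log\varphi_j$ is bounded on the compact set $\mathcal C$, so the sum telescopes:
$$m\log J(\pi)\ge-(p-1)\int\pi\log\varphi_m\ge-(p-1)\log\Big(\sup\pi\int\varphi_m\Big)\ge m\log\kappa-O(1).$$
Letting $m\to\infty$ shows that $J(\pi)\ge\kappa$. On the other hand, $\mathcal M(\rho1_{\mathcal C})\le e^t\rho1_{\mathcal C+t\mathcal B}$. Thus $\kappa\int_{\mathcal C}\rho\le e^t\int_{\mathcal C+t\mathcal B}\rho$. Let $p\to\infty$ and then $r\downarrow0$. □

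### A.3 The lower bounds

Let $Q_\theta$ be the output law of an $\varepsilon$-DP mechanism under $P_\theta^n$. Then
$$Q_\theta\le\exp\{n(e^\varepsilon-1)\mathrm{TV}(P_\theta,P_{\theta'})\}\,Q_{\theta'}.\tag{3}$$
This is a sharp-constant form of an inequality of Karwa & Vadhan (2018). To prove it, change the law of one record at a time. Conditional on that record being $x$, an output event has a probability $a(x)$ with $\sup a\le e^\varepsilon\inf a$. Therefore $P_\theta a-P_{\theta'}a\le\mathrm{TV}(P_\theta,P_{\theta'})(e^\varepsilon-1)P_{\theta'}a$.

**Lemma A.1.** *Let $M>2K^2d$, and suppose laws $Q_h$ on $\mathbb R^d$ satisfy $Q_h\le e^{\|h-h'\|+\zeta}Q_{h'}$ for $h,h'\in M\mathcal B$. Then*
$$\inf_{h\in M\mathcal B}Q_h\{h+(1-\delta)H\mathcal C\}\le e^{2\zeta-\delta^2d/(4K^2)}(1-2K^2d/M)^{-d}.$$

*Proof.* Let $q_h=dQ_h/dQ_0$ and $\rho_z(h)=\sup_{h'}q_{h'}(z)e^{-\|h-h'\|}$, with $h'$ ranging over the rational points of $M\mathcal B$. For almost every $z$, the function $\log\rho_z$ is finite and 1-Lipschitz. For each $h\in M\mathcal B$ we have $e^{-\zeta}q_h(z)\le\rho_z(h)\le e^\zeta q_h(z)$ almost everywhere.

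Put $E=(1-\delta)H\mathcal C$, $t=\delta H/(2K)$ and $s=K^2d$. Then $E+t\mathcal B\subset(1-\delta/2)H\mathcal C\subset s\mathcal B$, so $H(E+t\mathcal B)\ge1+\delta/2$. For $\|z\|\le M-s$, Proposition 3.2 gives
$$\int_{z+E}\rho_z\le e^{-\delta^2d/(4K^2)}\int_{M\mathcal B}\rho_z .$$
Integrate over these $z$ against $Q_0$. By Fubini's theorem, the left side is at least $e^{-\zeta}\operatorname{vol}((M-2s)\mathcal B)\inf_hQ_h(h+E)$. The double integral on the right is at most $e^\zeta\operatorname{vol}(M\mathcal B)$. □

*Proof of Theorem 3.1(a).* Let $Q_h$ be the law of $n\varepsilon(\widetilde\theta_n-\theta_0)$ at $\theta_0+h/(n\varepsilon)$, and take $M=4K^2d^2$. Differentiability in $L^1$ and (3) give the hypothesis of Lemma A.1 with $\zeta\to0$. Finally, $(1-1/(2d))^{-d}\le2$. □

*Proof of Theorem 5.1(b).* A unimodal density with maximum $f_{\max}$ is within TV distance $f_{\max}|t|$ of its translate by $t$. In both models this gives $\mathrm{TV}(P_\theta,P_{\theta'})\le\lambda|\theta-\theta'|$. Apply Lemma A.1 with $K=1$, $\zeta=0$, $M=\lambda n(e^\varepsilon-1)$, $h=M\theta$, and $\delta/2$ in place of $\delta$. Here $\varepsilon=\alpha_n\cdot n\varepsilon^2/d\to0$ and $M/d\to\infty$, so the probability is at most $e^{-\delta^2d/16+o(d)}$. □

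### A.4 Acceptance and the odd tilt

**Lemma A.2.** *Let $\varepsilon\le1$ and $\eta\le1/8$. Suppose $|G_D-G_{D'}|\le a\varepsilon$ pointwise and $|m_D-m_{D'}|\le\varepsilon$ for adjacent datasets. Suppose also that $Z_D=\int e^{G_D}\le1$, with equality when $m_D>0$. Then releasing from $w(m_D)e^{G_D}$, and releasing $\perp$ otherwise, is $(a+\eta)\varepsilon$-DP.*

*Proof.* Both $\log w$ and $\log(1-w)$ are $\eta$-Lipschitz. The first fact handles all outputs other than $\perp$. The second handles $\perp$ when both margins are positive. Otherwise both margins are at most one, so both acceptance probabilities $x=wZ$ are at most $\eta e^\eta\le1/2$. Their logarithms differ by at most $(a+\eta)\varepsilon$, and $|d\log(1-x)/d\log x|\le1$ for $x\le1/2$. □

*Proof of Theorem 3.3.* Put $U=\nabla V(W)$. It is symmetric, and $|U|\le\|U\|_*\le1$. If $f$ is odd and $\ell$-Lipschitz, then
$$\mathbb E\exp\{\sqrt d\,|f(U)|/\ell\}\le2e^{\Gamma^3/2}+e^{\sqrt d-d/\Gamma}\le C.\tag{4}$$
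Indeed, conditionally on the set in the definition of admissibility, $f(\nabla v(W/d))$ has mean zero and the concentration inequality applies with $\beta=d/\Gamma$. Off that set we use $|f(U)|\le\ell$.

Let $R_1=3Te^{1/\eta}$. We choose $c$ so that $R_1/\sqrt d$ is as small as the estimates below require, and then take $d$ so large that $T\ge2\eta^{-1}\log(1/\eta)$.

*Step 1: the tilt.* Suppose $S_D(h_0)\le R$, where $0<R\le R_1$. The construction commutes with translations of $h$, so take $h_0=0$. By (1), $S_D(h)\ge\|h\|-R$. Thus $u\cdot h-S_D(h)\le R-\eta\|h\|$, while the value at $h=0$ is at least $-R$. The supremum defining $S_D^*$ may therefore be restricted to $|h|\le\ell:=2KR/\eta$. Consequently $g_D$ is odd and $\ell$-Lipschitz, $|g_D|\le R$, and $|t_D|\le\ell$.

For adjacent $D'$ we have $|g_D-g_{D'}|\le\varepsilon$. With $o$ uniform on the unit sphere, the divergence theorem gives $t_D=2Kd\,\mathbb E[g_D(o/2K)\,o]$. Since $\mathbb E|a\cdot o|\le d^{-1/2}$ for unit $a$,
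$$|t_D-t_{D'}|\le2K\sqrt d\,\varepsilon.\tag{5}$$

*Step 2: cancellation of the center.* Suppose also that $S_{D'}(0)\le R$. The exponent in step 3 of the algorithm is
$$E_D(z)=k_z(t_D)+g_D(\nabla V(z-t_D)),\qquad k_z(t)=-V(z-t)-t\cdot\nabla V(z-t).$$
The map $\nabla V$ is $\Gamma/d$-Lipschitz, and
$$k_z(t')-k_z(t)=-t\cdot\{\nabla V(z-t')-\nabla V(z-t)\}+O(|t'-t|^2).$$
Subdividing segments shows that $k_z$ is $\Gamma\ell/d$-Lipschitz on $\{|t|\le\ell\}$. The same constant applies to $t\mapsto g_D(\nabla V(z-t))$. With (5), this gives
$$|E_D-E_{D'}|\le\varepsilon(1+4K\Gamma\ell/\sqrt d),\qquad|E_D+V|\le R+\Gamma\ell^2/d .$$

*Step 3: the normalizer.* By oddness, $\mathcal Z_D:=\int e^{E_D}=\mathbb E\cosh\bar g_D(U)$. Put $s=2\ell/\sqrt d\le1/2$. The function $\bar g_D$ is $2\ell$-Lipschitz, and $\sinh(sx)\le2s\sinh(x/2)$ for $x\ge0$. Hence (4) gives
$$\|\sinh\bar g_D(U)\|_{L^2}\le Cs,\qquad1\le\mathcal Z_D\le1+Cs^2 .$$
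Applying (4) to linear functions and using (5) gives $\|\bar g_D(U)-\bar g_{D'}(U)\|_{L^2}\le C\varepsilon$. Now $|\cosh x-\cosh y|\le|x-y|(|\sinh x|+|\sinh y|)$, so Cauchy–Schwarz yields $|\mathcal Z_D-\mathcal Z_{D'}|\le Cs\varepsilon$. For small $c$ we conclude that
$$|G_D^0-G_{D'}^0|\le(1+\eta)\varepsilon,\qquad|G_D^0+V|\le2R.\tag{6}$$
Moreover, $\mathbb E|e^{\bar g_D(U)}/\mathcal Z_D-1|\le Cs$ and $\mathrm{TV}(t_D+W,W)\le\frac12\mathbb E|t_D\cdot U|\le Cs$. Thus $e^{G_D^0}$ is within $\eta$ of the law of $h_0+W$ in total variation.

*Step 4: all datasets.* The function $L_D$ has sensitivity at most $\varepsilon$. Since $V$ is even, convex and 1-Lipschitz in $\|\cdot\|$, condition (1) gives
$$L_D(z)+L_D(y)\le\sup_{h,h'}\Big\{-2V\Big(\frac{z-y+h'-h}2\Big)-\|h-h'\|\Big\}\le-2V\Big(\frac{z-y}2\Big).$$
Prékopa–Leindler, applied to $e^{L_D}$ and its reflection, shows that $\int e^{L_D}\le1$ for every $D$. By Hölder's inequality, $\int e^{G_D}\le1$, with equality when $R_D\le2T$.

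In the setting of Step 1, $|L_D+V|\le R$, so (6) gives $|G_D^0-L_D|\le3R$. Letting $R\downarrow R_D$ yields $|G_D^0-L_D|\le3R_D$ whenever $R_D<R_1$.

Take adjacent datasets with $R_D\le R_{D'}$. If $R_D\ge2Te^{1/\eta}$, then $G=L$ at both. Otherwise some $h_0$ has both scores at most $R_1$, and (6) applies. Write
$$G_D-G_{D'}=\chi_{D'}(G_D^0-G_{D'}^0)+(1-\chi_{D'})(L_D-L_{D'})+(\chi_D-\chi_{D'})(G_D^0-L_D).$$
Since $|\chi_D-\chi_{D'}|\le\eta\varepsilon/\max(R_D,2T)$, this is at most $(1+4\eta)\varepsilon$ in absolute value. Lemma A.2 proves privacy.

Finally, if $S_D(h)\le T$, then $G_D=G_D^0$ and $w(2T-R_D)\ge w(T)\ge1-\eta$. Step 3 gives the TV bound $2\eta$. □

### A.5 Two admissible noise laws

**Lemma A.3.** *Fix $0<\sigma<1/6$ and $0<\eta\le\sigma^2/(8K^3)$. There is $\Gamma=\Gamma(K,\sigma,\eta)$ such that, for large $d$, some $(\eta,\Gamma)$-admissible $W$ satisfies $\mathbb P\{N(W)>(1+4\sigma)H\}\le e^{-d/\Gamma}$.*

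*Proof.* Since $(1+3\sigma)^{-1}<1-2\sigma$, some symmetric convex $A\subset(1+3\sigma)H\mathcal C$ has $\operatorname{Per}(A)\le(1-2\sigma)\operatorname{vol}A$. By Brunn–Minkowski,
$$\operatorname{vol}(A+t\mathcal B)\le e^{(1-2\sigma)t}\operatorname{vol}A .$$
Let $\varrho(z)$ be the $\|\cdot\|$-distance from $z$ to $A$, and define
$$v(y)=(1-2\eta)\inf_x\Big\{\frac{\varrho(dx)}d+\frac{|y-x|^2}{2\eta}\Big\}+\frac\eta K\sqrt{1+|y|^2}.$$
The infimum is a Moreau envelope. It is even, convex and 1-Lipschitz in $\|\cdot\|$. Its gradient is $1/\eta$-Lipschitz, and it lies between $\varrho(dy)/d-\eta/2$ and $\varrho(dy)/d$. Since $\|u\|_*\le K|u|$, the first two admissibility conditions follow.

On $A/d$ we have $|y|\le2K^2$, and hence $v\le3K\eta$. Everywhere, $d\,v(z/d)\ge(1-\sigma)\varrho(z)-\eta d/2$. Integration over the level sets of $\varrho$ gives
$$\mathbb P\{\varrho(W)>t\}\le e^{4K\eta d}\int_t^\infty e^{-(1-\sigma)s}\frac{\operatorname{vol}(A+s\mathcal B)}{\operatorname{vol}A}\,ds\le\sigma^{-1}e^{4K\eta d-\sigma t}.$$
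At $t=\sigma d/K^2$ this is at most $\sigma^{-1}e^{-\sigma^2d/(2K^2)}$. Outside this event, $N(W)\le(1+3\sigma)H+Kt\le(1+4\sigma)H$, and so $|W|/d\le2K^2$. On the ball of that radius, the last term of $v$ is strongly convex with a constant depending only on $K$ and $\eta$. □

**Lemma A.4.** *Fix $0<\eta\le1/8$ and let $\omega=\mathbb E\|\xi\|_*$. There is $\Gamma=\Gamma(K,\eta)$ such that, for large $d$, some $(\eta,\Gamma)$-admissible $W$ is within $e^{-d/\Gamma}$ of $N(0,\omega^2(1-3\eta)^{-2}I)$ in total variation.*

*Proof.* Put $s=\omega/\{(1-3\eta)\sqrt d\}\in[1/2,2K]$ and
$$v(y)=\max_{\|u\|_*\le1-\eta}\{u\cdot y-s^2|u|^2/2\}.$$
Its gradient is $s^{-2}$-Lipschitz and has dual norm at most $1-\eta$. It equals $|y|^2/(2s^2)$ on $E=\{\|y\|_*\le(1-\eta)s^2\}$. Let $\nu\propto e^{-dv}$. Then $\nu$ and $N(0,s^2I/d)$ have the same conditional law on $E$. It suffices to show that both give $E$ probability at least $1-e^{-cd}$.

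Under the Gaussian law, $\|y\|_*$ has mean $(1-3\eta)s^2$. Concentration gives $(1-\eta)E$ probability at least $1-e^{-cd}$. It follows that $\nu((1-\eta)E)/\nu(E)\ge1-e^{-cd}$. The function $r\mapsto\log\nu(rE)$ is concave, so for $r\ge1$,
$$\log\nu(rE)-\log\nu(E)\le2re^{-cd}/\eta .$$
Convexity gives $v(y)/2\ge v(y/2)$, whence $\int e^{dv/2}d\nu\le2^d$ and $\nu(v>4)\le e^{-d}$. Since $v\ge c$ on $\partial E$ and $v(0)=0$, we have $\{v\le4\}\subset rE$ for a constant $r$. The last display now gives the required bound on $\nu(E)$. □

### A.6 Attainment in regular models

*Proof of Theorems 3.1(b) and 4.1.* Here the model is fixed, and stochastic orders are uniform over $\Theta$. Write $l_n=\log(n\varepsilon)$.

*Step 1: a pilot.* We use private hypothesis selection, as in Bun et al. (2019), on $m=\lceil n/l_n\rceil$ records. Take a $1/(n\varepsilon)$-net $\{\theta_j\}$ of $\Theta$, of log-cardinality $O(l_n)$. Let $s_j=\max_E|P_m(E)-P_{\theta_j}(E)|$, where $E$ ranges over the sets $\{p_{\theta_k}>p_{\theta_l}\}$. Select $\vartheta=\theta_j$ with probability proportional to $e^{-m\varepsilon s_j/2}$, which is $\varepsilon$-DP.

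For the net point $\theta_*$ nearest the truth, Hoeffding's inequality gives $s_*=O_{\mathbb P}\{(n\varepsilon)^{-1}+\sqrt{l_n/m}\}$. The selected index has $s_j\le s_*+O_{\mathbb P}\{l_n/(m\varepsilon)\}$, and $\mathrm{TV}(P_{\theta_j},P_{\theta_*})\le s_j+s_*$. By compactness and Assumption 2.1, TV distance is bounded below by a multiple of parameter distance. Since $\varepsilon\sqrt n\to0$,
$$\vartheta-\theta=O_{\mathbb P}\{l_n^2/(n\varepsilon)\}.$$

*Step 2: scores.* Use the remaining $n'=n-m$ records and put $\varepsilon'=\varepsilon/(1+5\eta)$. For $a\in\mathbb Q^d$, let $E_a=\{a\cdot\dot p_\vartheta>0\}$. Define
$$S_D(h)=\sup_a\Big|\varepsilon'\sum_i\{1_{E_a}(X_i)-P_\vartheta(E_a)\}-\int_{E_a}h\cdot\dot p_\vartheta\Big|.$$
Because $\int\dot p_\vartheta=0$, we have $\sup_a\int_{E_a}h\cdot\dot p_\vartheta=\|h\|_\vartheta$. Thus (1) holds with budget $\varepsilon'$ and norm $\|\cdot\|_\vartheta$. The sets $E_a$ have VC dimension at most $d$. At $h=n'\varepsilon'(\theta-\vartheta)$, the VC inequality and Taylor's theorem give
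$$S_D(h)=O_{\mathbb P}\{\varepsilon\sqrt n+l_n^4/(n\varepsilon)\}=o_{\mathbb P}(1).$$

*Step 3: release.* Run Algorithm 1 and set $\widetilde\theta_n=\vartheta+z/(n'\varepsilon')$, reading $\perp$ as $z=0$. The whole procedure is $\varepsilon$-DP. With probability tending to one over the pilot, the conditional law of $n'\varepsilon'(\widetilde\theta_n-\theta)$ is within $2\eta+o(1)$ of the noise law chosen at $\vartheta$.

For Theorem 3.1(b), use Lemma A.3 with $(1+4\sigma)(1+5\eta)<1+\delta$ and $2\eta+e^{-d/\Gamma}<\delta$. The conclusion follows from $n'/n\to1$ and the continuity of $N_\theta$ and $H_\theta$.

For Theorem 4.1, take a multiple of $N_\vartheta$ as the reference Euclidean norm, which replaces $K$ by $K^2$. The product $\omega_\vartheta^2\Sigma_\vartheta$ is unchanged by rescaling $\Sigma_\vartheta$. Use Lemma A.4 with $\eta=\delta/(8+3\delta)$, so that $(1+5\eta)/(1-3\eta)=1+\delta$. In fixed dimension a nondegenerate Gaussian law is TV-continuous in its covariance, so $\vartheta$ may be replaced by $\theta$ and $n'$ by $n$. □

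### A.7 Growing dimension

Throughout this section $\eta\le1/8$ and $p$ are fixed, and $g_D$ and $V_D$ are as in Algorithm 2. For a signed measure, $\|\nu\|_1$ is the total mass of $|\nu|$. Put
$$\gamma_D=d^{-1}\sup_{|b|\le1+\eta}\|\nabla^2g_D(b)\|_{\rm op}.$$

#### A.7.1 The filter

**Lemma A.5.** *Adjacent datasets satisfy $\|\mu_D-\mu_{D'}\|_1\le2(1+\eta)$. If $\operatorname{ham}(D,D')\le k$ and $k\ge2$, then*
$$|\gamma_D-\gamma_{D'}|\le C\varepsilon k\{d^{-1}+(\log k)^{-1/p}\}.$$

*Proof.* Add one record with feature $\phi$, where $|\phi|\le1$, to a dataset with matrix $M_0$. Put $M_s=M_0+s\phi\phi^\top$. Then
$$\Delta_s:=\frac{d}{ds}\log(I+M_s)=\int_1^\infty(uI+M_s)^{-1}\phi\phi^\top(uI+M_s)^{-1}du\succeq0 .$$
The old weights therefore change in total by at most $\eta\int_0^1\operatorname{tr}(M_0\Delta_s)\,ds$. Moreover,
$$\operatorname{tr}(M_0\Delta_s)\le\operatorname{tr}(M_s\Delta_s)=\phi^\top M_s(I+M_s)^{-1}\phi\le1 .$$
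The new weight is at most one. A replacement is a deletion followed by an addition, which proves the first claim.

For the second, put $m=3k$. Each of the positive and negative parts of $\mu_D-\mu_{D'}$ has mass at most $m$ and is dominated by $\mu_D$ or $\mu_{D'}$. Consider such a measure $\nu\le\mu_D$. Let $\Pi$ be the spectral projection of $M_D$ onto eigenvalues above $\sqrt m$. A record with positive weight has $\eta\log(1+\sqrt m)\,|\Pi\phi_i|^2\le2$. Splitting $\phi_i$ by $\Pi$ gives, for each unit tensor $e$,
$$\int(e\cdot\phi)^2d\nu\le2\sqrt m+\frac{8m}{\eta\log m}\le\frac{Cm}{\log m}.$$
Take $e=a^{\otimes p}$ with $|a|=1$. Hölder's inequality yields $\int(a\cdot x)^2d\nu\le Cdm(\log m)^{-1/p}$. The claim follows because the second derivative of $b\mapsto\psi_b(x)$ in direction $a$ is at most $C\{1+(a\cdot x)^2\}$ in absolute value. □

By the first claim, $V_D+\bar\Lambda_D$ has sensitivity at most $\{(1+\eta)(1+2\eta)+\eta\}\varepsilon\le(1+5\eta)\varepsilon$. Lemma A.2 shows that Algorithm 2 is $(1+6\eta)\varepsilon$-DP. Both $\Lambda_D$ and $\bar\Lambda_D$ are continuous on the compact space of datasets, so $m_D$ is measurable.

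#### A.7.2 Flatness of the normalizer

**Lemma A.6.** *Let $Z$ have density proportional to $e^{-V_D}$.*

*(a) If $d\to\infty$ and $\gamma_D\to0$, then $|Z-\nabla g_D(0)|/d\to_{\mathbb P}1$.*

*(b) There is $\gamma_0=\gamma_0(\eta)>0$ such that, for large $d$, $\gamma_D\le\gamma_0$ implies $\bar\Lambda_D=\Lambda_D$.*

*Proof.* Write $z_0=\nabla g_D(0)$ and $\gamma=\gamma_D$. Since $g_D(0)=0$, we have $|g_D(b)-b\cdot z_0|\le\gamma d$. Thus $V_D(z)$ is within $\gamma d$ of $d\,v_0(|z-z_0|/d)$, where $v_0(r)=r^2/2$ up to $r=1+\eta$ and continues along its tangent afterwards. Under this comparison potential, $r=|z-z_0|/d$ has density proportional to $r^{d-1}e^{-dv_0(r)}$. The function $v_0(r)-\log r$ is uniquely minimized at one and grows linearly. Laplace's method gives probability at most $e^{-c(t)d}$ to $\{|r-1|>t\}$. Returning to $V_D$ multiplies this by at most $e^{2\gamma d}$, which proves (a).

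For (b), first continue along a sequence as in (a). The maximizer defining $V_D(z)$ is unique and equals $\nabla V_D(z)$. Also $0\preceq\nabla^2V_D\preceq I/\{(1-\gamma)d\}$ almost everywhere. Put $B=\nabla V_D(Z)$. The optimality condition reads
$$Z-z_0=(d+s)B+\{\nabla g_D(B)-z_0\},$$
where $s\ge0$, with $s=0$ at an interior maximizer. The term in braces has norm at most $\gamma d|B|$. Hence $B$ is interior when $|Z-z_0|<(1-\gamma)(1+\eta)d$, and there $\nabla^2V_D(Z)=\{dI+\nabla^2g_D(B)\}^{-1}$. Part (a) gives
$$\mathbb E\big||B|-1\big|\to0,\qquad\mathbb E\|d\,\nabla^2V_D(Z)-I\|_{\rm op}\to0 .$$

We now use the Hessian as a Stein kernel, following Fathi (2019). For $x\ne0$ and bounded smooth $f$ with bounded derivative, integration by parts gives
$$\mathbb E[(x\cdot B)f(x\cdot B)]=\mathbb E[f'(x\cdot B)\,x^\top\nabla^2V_D(Z)x].$$
Let $\sigma^2=|x|^2/d$ and $\varphi(t)=\Phi(t/\eta)-1/2$. As $\varphi$ is odd, the equation $\sigma^2f'(t)-tf(t)=\varphi(t)$ has a bounded solution with $\sigma^2\|f'\|_\infty\le2\|\varphi\|_\infty=1$ (Chen et al., 2011, Lemma 2.4). Therefore
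$$|\mathbb E\varphi(x\cdot B)|\le\mathbb E\|d\,\nabla^2V_D(Z)-I\|_{\rm op}.$$
Together with $\mathbb E\big||B|-1\big|\to0$, this shows that $\sup_x|\mathbb E\psi_B(x)|\to0$. The sequence was arbitrary, so the supremum is at most $\eta/3$ whenever $\gamma_D\le\gamma_0$ and $d$ is large.

Fix such a $D$ and any $D'$, and replace $\mu_D$ by $\mu_D+s(\mu_{D'}-\mu_D)$ in the definition of $V_D$. The resulting potential is a maximum of affine functions of $(z,s)$. Its log-normalizer $\Lambda(s)$ is therefore concave, by Prékopa–Leindler. Uniqueness of the maximizer at $s=0$ and dominated convergence give
$$\Lambda_{D'}-\Lambda_D\le\Lambda'(0)=\varepsilon\int\mathbb E\psi_B(x)\,d(\mu_{D'}-\mu_D)(x)\le\eta\varepsilon\operatorname{ham}(D,D'),$$
where the last step uses Lemma A.5. This proves (b). □

#### A.7.3 Sampling fluctuations

**Lemma A.7.** *Let $n\ge d$, and let $\xi_i$ be i.i.d. vectors whose unit projections have uniformly bounded sub-Gaussian norm. Write $\partial_a$ for differentiation in $b$ along $a$. For $j=1,2$,*
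$$\sup_{|b|\le1+\eta,\ |a|=1}\Big|\sum_{i=1}^n\{\partial_a^j\psi_b(\xi_i)-\mathbb E\,\partial_a^j\psi_b(\xi_i)\}\Big|=O_{\mathbb P}(\sqrt{nd}).$$

*Proof.* Each derivative is a combination, with bounded coefficients, of the functions $\varphi^{(k)}(b\cdot x)(a\cdot x)^k$ for $k\le2$. Each $\varphi^{(k)}$ is bounded and has bounded variation, so it is a constant plus a signed mixture of step functions. It thus suffices to bound $\sup_a\Delta(a)$, where
$$\Delta(a)=n\sup_E\big|(P_n-P)\{1_E(x)(a\cdot x)^k\}\big|$$
and $E$ ranges over halfspaces and $\mathbb R^d$.

The VC inequality gives $\mathbb E\Delta(a)\le C\sqrt{nd}$. The increments of the Doob martingale of $\Delta(a)$ are bounded by $|a\cdot\xi_i|^k+\mathbb E|a\cdot\xi_i|^k$, which is subexponential and independent of the past. Bernstein's inequality gives
$$\mathbb P\{\Delta(a)>\mathbb E\Delta(a)+t\}\le e^{-c\min(t^2/n,\,t)}.$$
Take $t$ a large multiple of $\sqrt{nd}$ and use a union bound over a $1/4$-net of the sphere, of size at most $9^d$. For each $E$ the expression is a constant, linear or quadratic form in $a$, so its supremum is at most twice its maximum on the net. □

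#### A.7.4 Proof of Theorem 5.1(a)

Take $\eta=\delta/(8+2\delta)$. Use pilot and nuisance blocks of size $m=\lceil\eta n\rceil$ each, and a main block of size $n'=n-2m$.

*Step 1: population expansion.* Write $h=\theta-\vartheta$ and let $G\sim N(0,I_d)$. For odd $\Psi$ of polynomial growth,
$$\mathbb E\Psi(\xi_i(\vartheta))=\mathbb E[\Psi(G)\,r_h(h\cdot G)],$$
where $r_h(t)=F(t)-F(-t)$ in (Q) and $r_h(t)=e^{-|h|^2/2}\sinh t$ in (G). One-dimensional dominated convergence gives, uniformly in $d$,
$$\|r_h(h\cdot G)-\sqrt{2\pi}\,\lambda\,h\cdot G\|_{L^2}=o(|h|).\tag{7}$$

*Step 2: pilot.* Draw $\vartheta$ from $\{|\vartheta|\le2\}$ with density proportional to $e^{-m\varepsilon S(\vartheta)/2}$, where
$$S(\vartheta)=\sup_{|u|=1}\Big|\frac1{2m}\sum_i\operatorname{sgn}\{u\cdot\xi_i(\vartheta)\}\Big|.$$
The sensitivity is $1/m$, so this is $\varepsilon$-DP. The population version of $S$ is $\frac12\mathbb E|r_h(h\cdot G)|$, which lies between $c_1|h|$ and $c_2|h|$ for $|h|\le3$. The sets involved are Boolean combinations of two halfspaces and have VC dimension $O(d)$. The uniform sampling error is therefore $O_{\mathbb P}(\sqrt{d/n})=o_{\mathbb P}(\alpha_n)$.

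When that error is at most $\alpha_n$, compare the shells $j\alpha_n<|h|\le(j+1)\alpha_n$ with the ball $|h|\le\alpha_n$. For a large fixed integer $A$, this gives
$$\mathbb P(|h|>A\alpha_n\mid\text{pilot block})\le\sum_{j\ge A}(j+1)^de^{-\eta d(c_1j-c_2-2)/2}\to0.\tag{8}$$
In Steps 3 and 4 we condition on a pilot with $|h|\le A\alpha_n$.

*Step 3: scale.* In (G), set $\widetilde\lambda_n=\lambda$. In (Q), let $b_n=\sqrt{\alpha_n}$ and use the nuisance block to release
$$\widetilde\lambda_n=\frac{\#\{i:|Y_i-X_i\cdot\vartheta|\le b_n\}+L/\varepsilon}{\sqrt{2\pi}\,mb_n},$$
with $L$ standard Laplace. Since $\mathbb P(|h\cdot X|>b_n)=O(\alpha_n)=o(b_n)$, each record is counted with probability $2b_n\{f_\tau+o(1)\}$. Both $mb_n$ and $m\varepsilon b_n$ diverge, so $\widetilde\lambda_n\to_{\mathbb P}\lambda$.

*Step 4: main release.* Project the vectors $\xi_i(\vartheta)$ of the main block onto the ball of radius $2\sqrt d$. Run Algorithm 2 with $\varepsilon'=\varepsilon/(1+6\eta)$, and set
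$$\widetilde\theta_n=\vartheta+\frac z{\widetilde\lambda_nn'\varepsilon'},$$
reading $\perp$ as $z=0$. The complete release is $\varepsilon$-DP.

Since $n\le d^q$, with probability tending to one no projection is active and $|\xi_i\cdot\xi_j|\le4d^{2/3}$ for all $i\ne j$. The Gram matrix of the $\phi_i$ then has absolute row sums at most $1+nd^{-p/3}\le2$. Thus $\|M_D\|_{\rm op}\le2$, and every weight equals one.

By (2) and (7), the first two derivatives of $b\mapsto\mathbb E\psi_b(\xi_i)-\lambda b\cdot h$ are uniformly $o(|h|)$. Also $n\varepsilon|h|\le Ad$ and $\varepsilon\sqrt{nd}=o(d)$. Lemma A.7 now gives
$$\gamma_D=o_{\mathbb P}(1),\qquad|\nabla g_D(0)-\lambda n'\varepsilon'h|=o_{\mathbb P}(d).$$

Fix any $T$. Because $\varepsilon\to0$, Lemma A.5 shows that $\gamma_{D'}=o_{\mathbb P}(1)$ uniformly over $\operatorname{ham}(D,D')\le T/\varepsilon'$. By Lemma A.6(b), $m_D\ge T$ with probability tending to one. As $T$ was arbitrary, the acceptance probability tends to one. Lemma A.6(a) then gives $|z-\lambda n'\varepsilon'h|/d\to_{\mathbb P}1$. Since $|h|\le A\alpha_n$ and $\widetilde\lambda_n$ is consistent,
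$$\frac{\lambda|\widetilde\theta_n-\theta|}{\alpha_n}\to_{\mathbb P}\frac{1+6\eta}{1-2\eta}=1+\delta .$$

*Step 5: the pivot.* For the analysis only, restrict the pilot to $\{|\vartheta-\theta|\le1\}$. By (8), this changes the law of the release by $o(1)$ in total variation. The modified procedure is equivariant under rotations about $\theta$. These act by rotating $X_i-\theta$ in (G), and by rotating $X_i$ with $e_i$ fixed in (Q), and they preserve the law of the data.

The modified error is therefore spherically symmetric. Its direction $o$ is uniform on the sphere, and $\sqrt d\,a_n\cdot o\rightsquigarrow N(0,1)$. The limit of the norm in Step 4, the consistency of $\widetilde\lambda_n$, and Slutsky's theorem give the stated pivot. □
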